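# A New Domain Costs Θ(d) Tasks: Provable Autonomous Cross-Domain Transfer in Lifelong Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner that moves between task domains is not told how their coordinates correspond. Bou Ammar, Eaton, Luna and Ruvolo modeled this situation by a $d$-dimensional repository of shared knowledge that each domain sees through its own unknown linear map. Their guarantees concern stability. They leave open whether the repository can reduce the cost of learning in a new domain.

We show that it can, and we determine how many tasks a domain must supply. Let the shared task distribution be any distribution that has light-tailed inner products and is approximately covered by $K\le 2^d$ points. At fixed accuracy, $O(d)$ unpaired tasks per domain suffice to learn every later task of a new domain from $O(\log K)$ measurements, in time $K^{O(\log K)}\mathrm{poly}(d)$. Every learner needs $\Omega(d)$ tasks, and a single-domain learner can need $\Omega(K)$. For Gaussian repositories with polynomial $K$, we recover the mapping between two domains in polynomial time from $d^{1+\gamma}$ tasks per domain, for any fixed $\gamma>0$. This holds even when the data of those two domains alone carry no information about the mapping.

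## 1 Introduction

Reinforcement learning (RL) is expensive, so an agent should reuse what it has learned. Reuse is hardest across *domains*, which describe their tasks in different coordinates. Early methods relied on a hand-coded mapping between domains [Taylor & Stone, 2009]. An autonomous agent has to find the mapping or manage without it, and either might cost as much as learning the new domain from scratch.

Bou Ammar *et al.* [2015a] gave this problem a concrete form. The policy of a task in domain $g$ is $\theta=\Psi_gLs$, where $L\in\mathbb R^{d\times k}$ holds $k$ shared skills, $s$ is a sparse code, and $\Psi_g$ is an unknown linear map. The model is most interesting when $k\gg d$ and no domain is large enough to reveal $L$. In that regime, two domains may have no observed task or skill in common.

We prove that transfer is possible in this regime.

1. **Transfer for general task distributions (Theorem 1).** With $O(d)$ tasks per domain and enough earlier domains, the agent can write down $K^{O(1)}$ policies that approximately cover the future tasks of a new domain. It needs no sparsity, independence or identifiability assumption. For $\ell$-sparse codes, $\log K=O(\ell\log k)$.
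2. **Polynomial-time recovery of the mapping (Theorem 2).** For a Gaussian repository of polynomial complexity, the map between two domains can be recovered up to sign, with polynomially small error.
3. **Lower bounds (Theorem 3).** Even an agent that knows $L$ needs $\Omega(d)$ tasks in the new domain. An agent without other domains needs $\Omega(k)$. No method that examines only two domains can achieve the second result.

Our agent never estimates $L$. It stores small tables of inner products between tasks, which do not depend on a domain's coordinates. A table on $m$ tasks has $\binom m2$ entries but is described by about $m\log K$ bits. Once $m\gg\log K$, tables from old domains therefore predict a missing entry of a table from a new domain. These predictions suffice to construct policies for tasks that the agent has never seen.

## 2 Background on Cross-Domain Lifelong RL

A task is a Markov decision process with a parameterized policy, and $\theta$ denotes its optimal parameter. Bou Ammar *et al.* [2015a] run a policy gradient learner on each task to obtain an estimate $\alpha$ of $\theta$. They replace the return by a quadratic approximation and fit the factorization $\Psi_gLs$ to the estimates.

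We work at the same level of abstraction. If the return is $\mathcal J(w)=\mathcal J(\theta)-\frac12\|w-\theta\|_\Gamma^2$ with known curvature $\Gamma$, its derivative at $w$ in direction $\Gamma^{-1}u$ is $\langle u,\theta-w\rangle$. A directional policy gradient is thus a linear measurement of $\theta$. We count experience in *probes*: the agent chooses a unit vector $u$ and observes $\langle u,\theta\rangle$ plus independent $N(0,1)$ noise. Solving a task from scratch at fixed accuracy takes $\Theta(d)$ probes.

Our main output is a finite *catalogue* of policies. Its guarantee does not depend on the probe model, so it can be combined with any method that searches a finite policy class.

## 3 Related Work on Transfer without Correspondences

Guarantees for learning shared representations usually assume a common feature space [Maurer *et al.*, 2013; Balcan *et al.*, 2015; Tripuraneni *et al.*, 2021]. Manifold alignment removes this assumption by comparing small distance matrices [Wang & Mahadevan, 2009], and it has been applied to RL [Bou Ammar *et al.*, 2015b]. It aligns two domains at a time. Mahajan *et al.* [2026] prove sample savings when two copies of one decision process differ by a linear state map. There, shared action sequences supply the correspondences.

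For unpaired data, identifiability is known under independence or asymmetry conditions [Sturma *et al.*, 2023; Timilsina *et al.*, 2024]. Syrota *et al.* [2026] prove consistency from independent samples, without a rate. Procrustes matching has sharp thresholds and efficient algorithms, but it assumes that the views contain the *same* points [Even *et al.*, 2024; Niu *et al.*, 2026; Wang & Hu, 2026]. We know of no earlier guarantee for independent samples when every domain is too small to learn the shared structure.

Several of our ingredients have precedents. The laws of finite distance matrices determine a metric measure space [Gromov, 1999]. Describing objects by their relations to a few anchors is classical in graph isomorphism [Babai *et al.*, 1980] and underlies relative representations [Moschella *et al.*, 2023]. Enumerating assignments of logarithmically many anchors appears in Arora *et al.* [2002]. Reconstruction from unlabeled fragments is known as shotgun assembly [Mossel & Ross, 2019]. Our completion bound combines exponential weights [Catoni, 2004] with leave-one-out stability [Bousquet & Elisseeff, 2002].

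## 4 Problem Definition

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Fix $\beta\ge1$. The letter $C$ denotes constants that depend only on $\beta$.

Each task has a latent vector $x\in\mathbb R^d$, drawn from an unknown distribution $\mu$ that all domains share. Its policy in domain $g$ is $\theta=\Psi_gx$. A *solved* task reveals only $\alpha=\theta+e$. For some $\sigma\le1$ we assume:

- **(A1)** $\|\mathbb Exx^\top-I\|\le\sigma$ and $\mathbb E|x|^4\le\beta d^2$.
- **(A2)** $\Psi_g\in\mathbb R^{d_g\times d}$ has $d\le d_g\le\beta d$ and singular values in $[1/\beta,1]$. It is otherwise arbitrary.
- **(A3)** The pairs $(x,e)$ are independent, and identically distributed within each domain. They satisfy $\|\mathbb Eee^\top\|\le\sigma^2$ and $\mathbb E|e|^4\le\sigma^4d^2$.

The error $e$ may be biased and may depend on both $x$ and the domain. After solving tasks in source domains and in a target domain, the agent receives a fresh target task. It must output $\hat\theta$ with $\mathbb E|\hat\theta-\theta|^2=O(\varepsilon^2d)$. Since $|\theta|^2$ is of order $d$, this is relative error $O(\varepsilon)$.

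Define the *similarity* $\omega(x,x')=\langle x,x'\rangle/\sqrt d$. Let $\varepsilon\le\frac12$, $K\ge2$ and $B\ge1$. We say that $\mu$ has *complexity* $(K,B)$ if, for some $K$-point set $\mathcal N$ and independent $x,x'\sim\mu$,

$$\mathbb E\operatorname{dist}(x,\mathcal N)^2\le\varepsilon^2d,\qquad \mathbb E\big(|\omega(x,x')|-B\big)_+^2\le\varepsilon^2. \tag{1}$$

The agent knows these numerical parameters, but it does not know $\mathcal N$. Because $(|w|-B)_+\le w^2/4B$, a bounded fourth moment of $\omega$ gives $B=O(1/\varepsilon)$.

For example, let $x=Ls$, where $L$ has columns of norm $\sqrt d$ and $s$ is $\ell$-sparse with $|s|\le\beta$ and $\mathbb E|s|^2=1$. Covering the codes gives $\log K=O(\ell\log(k/\varepsilon))$. Call $k_{\rm eff}=1/\|\mathbb Ess^\top\|$ the effective number of skills; it equals $k$ for isotropic codes. If distinct columns have inner products at most $\nu\sqrt d$ in absolute value, then $|\omega-\sqrt d\langle s,s'\rangle|\le\nu\beta^2\ell$. Hence $B=\max(1,\nu\beta^2\ell)$ works whenever $k_{\rm eff}\ge d/\varepsilon^2$.

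## 5 Cross-Domain Transfer by Table Completion

### 5.1 Coordinate-Free Similarities

A domain supplies three batches of $n\ge d$ solved tasks. The *whitening batch* defines

$$\hat M=\phi\Big(\frac1n\sum\alpha\alpha^\top\Big),\qquad \phi(\lambda)=\frac{\lambda}{\max(\lambda,\beta^{-2})^2},\qquad \hat\omega(\alpha,\alpha')=\frac{\alpha^\top\hat M\alpha'}{\sqrt d},$$

where $\phi$ acts on eigenvalues. We use $\hat\omega$ to estimate $\omega$, and only for tasks outside the whitening batch.

The *basis batch* forms the columns of a matrix. Capping its singular values at $\sqrt n$ gives $A\in\mathbb R^{d_g\times n}$. The third batch supplies *anchors*, which are reference tasks against which others are compared.

### 5.2 Transfer for General Task Distributions

Set

$$h=\log(KB/\varepsilon),\qquad m=\lceil B^2h/\varepsilon^2\rceil,\qquad n=\max(\lceil d/\varepsilon^2\rceil,m).$$

Let $[y]$ be the point of the grid $\mathbb G=\varepsilon\mathbb Z\cap[-B,B]$ nearest to $y$. The *table* of $m$ tasks from one domain is the vector $([\hat\omega(\alpha_i,\alpha_j)])_{i<j}$.

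**Building the Repository.** The repository $\mathcal R$ is a list of tables. It can be built in any of three ways.

- **(a) Many small domains.** Store one table from each of $G=\lceil K^m(B/\varepsilon)^4\rceil$ source domains.
- **(b) One large domain.** Take $N=\lceil m^2K(B/\varepsilon)^4\rceil$ tasks beyond its whitening batch. Store the tables of all $m$-tuples of distinct tasks.
- **(c) Fewer small domains and a model class.** Suppose that a known finite family $\mathfrak F$ of at least two $K$-point sets contains some $\mathcal N^*$ with $\mathbb E\operatorname{dist}(x,\mathcal N^*)^2\le\varepsilon^2$. Collect $J=\lceil(B/\varepsilon)^2\log|\mathfrak F|\rceil$ tables on disjoint sets of tasks, $\lfloor n/m\rfloor$ per domain. For $\mathcal N\in\mathfrak F$, let $\mathcal R_{\mathcal N}$ consist of all tables $([\omega(v_i,v_j)])_{i<j}$ with $v_i\in\mathcal N$. Store the $\mathcal R_{\mathcal N}$ with the least total squared distance to the collected tables.

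In each case, add all $m!$ relabelings of each stored table. For the sparse model, a grid over $L$ gives $\log|\mathfrak F|=\tilde O(kd)$. Option (c) then uses $\tilde O(k\ell)$ domains at fixed $B$ and $\varepsilon$, but its search is exponential.

**Completing a Table.** To predict entry $ij$ of a table $Q$ from its other entries, let

$$\hat Q_{ij}=\sum_{R\in\mathcal R}w^{ij}_RR_{ij},\qquad w^{ij}_R\propto\exp\Big(-\frac{|Q-R|^2-(Q_{ij}-R_{ij})^2}{4B^2}\Big). \tag{2}$$

The weights sum to one and do not depend on $Q_{ij}$.

**Learning the Policy.** Fix $m-2$ anchors in the target domain. Regard each $f\in\mathbb G^{m-2}$ as the similarities of a hypothetical task to these anchors. For each basis task $t$, consider the table of the hypothetical task, task $t$ and the anchors. Only entry $12$ is unknown. Let $a_t(f)$ be its prediction by (2). The catalogue is

$$\mathcal C=\Big\{\tfrac{\sqrt d}{n}\,A\,a(f):f\in\mathbb G^{m-2}\Big\}.$$

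On a new task, the agent makes $q$ probes in independent uniform directions from $\{\pm d_g^{-1/2}\}^{d_g}$. It returns the least-squares fit in $\mathcal C$.

### 5.3 Recovering the Inter-Domain Mapping

In general, symmetries of $\mu$ can make the mapping unidentifiable. We recover it in the following case, where $\gamma\in(0,1]$ and $b\ge1$ are constants.

- **(G)** We have $x=Ls$, where $L$ has independent $N(0,1)$ entries. The codes are i.i.d. and independent of $L$, with $\mathbb E|s|^2=1$ and $k_{\rm eff}\ge d^{1+\gamma}$. Each code lies within $1/d$ of a fixed, unknown set $\mathcal S$ of $K\le d^b$ vectors with norms in $[1/\beta,\beta]$. Given $L$, (A2) and (A3) hold with $\sigma=d^{-\gamma/2}$.

This allows polynomially many skills, constant sparsity, and real coefficients with arbitrary dependence. For this algorithm, set

$$n=\lceil d^{1+\gamma}\rceil,\qquad\tau=d^{-\gamma/40},\qquad r=\lceil200b/\gamma\rceil+1,\qquad m=2r^2+2r.$$

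From each of $dK^{2m}$ source domains, store the unrounded similarities $R_{ij}=\hat\omega(\alpha_i,\alpha_j)$ of $2m$ tasks. View these tasks as two blocks of $m$. Draw a single shift $U$ uniformly from $[0,\tau^5)$. The *key* of a table lists $\lfloor(R_{ij}+U)/\tau^5\rfloor$ over all pairs within the same block.

A key does not involve similarities between blocks, so it can be computed for blocks from different domains. Take two new domains, numbered 1 and 2, and fix $m-1$ anchors in each. For basis tasks $t$ of domain 1 and $t'$ of domain 2, form the blocks ($t$, anchors of 1) and ($t'$, anchors of 2). Retrieve a uniformly random stored table $R$ with the same key, and set

$$\hat\Omega_{tt'}=\operatorname{sign}(R_{2,m+2})\,R_{1,m+1}.$$

Clip this value to $[-\log d,\log d]$, and use $0$ if no table is found. The estimated mapping is

$$T=\frac{\sqrt d}{n^2}\,A_2\,\hat\Omega^\top A_1^\top\hat M_1. \tag{3}$$

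## 6 Theoretical Guarantees

We repeatedly use the following fact. The empirical law of $J$ independent draws from a distribution on $K$ points has expected total variation (TV) error at most $\sqrt{K/J}$.

### 6.1 Estimates within One Domain

Let $X\in\mathbb R^{d\times n}$ hold the latent vectors of the basis batch. Put $P=AX^\top/n$, $M=(\Psi\Psi^\top)^+$ and $\zeta^2=\sigma^2+d/n$.

**Proposition 1.** *Under (A1)–(A3), for two distinct tasks outside the whitening batch,*

$$\mathbb E\|\hat M-M\|_F^2\le C\zeta^2d,\qquad \mathbb E\big(\hat\omega(\alpha,\alpha')-\omega(x,x')\big)^2\le C\zeta^2,\qquad \mathbb E\|P-\Psi\|_F^2\le C\zeta^2d.$$

*Proof.* Let $\hat S=\frac1n\sum\alpha\alpha^\top$. Independence gives $\mathbb E\|\hat S-\mathbb E\hat S\|_F^2\le\mathbb E|\alpha|^4/n\le Cd^2/n$. Each of $\mathbb Exx^\top-I$, $\mathbb Exe^\top$ and $\mathbb Eee^\top$ has operator norm at most $2\sigma$. Hence $\|\mathbb E\hat S-\Psi\Psi^\top\|_F^2\le C\sigma^2d$.

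On $[0,\infty)$, the function $\phi$ is $\beta^4$-Lipschitz and bounded by $\beta^2$, and $\phi(\Psi\Psi^\top)=M$. For positive semidefinite $S,S'$ with eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$,

$$\|\phi(S)-\phi(S')\|_F^2=\sum_{i,j}(\phi(\lambda_i)-\phi(\lambda'_j))^2\langle u_i,u'_j\rangle^2\le\beta^8\|S-S'\|_F^2.$$

This proves the first bound.

Since $\Psi^\top M\Psi=I$,

$$\sqrt d\,(\hat\omega-\omega)=(\Psi x)^\top(\hat M-M)\Psi x'+e^\top\hat M\alpha'+(\Psi x)^\top\hat Me'.$$

The two tasks and $\hat M$ are independent. The first term therefore has second moment at most $4\mathbb E\|\hat M-M\|_F^2$. The others have second moments at most $C\,\mathbb E|e|^2\le C\sigma^2d$. This proves the second bound.

For the third, obtain $Y$ from $X$ by replacing all $d$ singular values by $\sqrt n$. Then $YY^\top=nI$. Because $|\sqrt\lambda-1|\le|\lambda-1|$,

$$\mathbb E\|X-Y\|_F^2\le n\,\mathbb E\|XX^\top/n-I\|_F^2\le C\zeta^2nd.$$

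Capping singular values is the Frobenius projection onto a convex set that contains $\Psi Y$. Hence $\mathbb E\|A-\Psi Y\|_F^2\le C\zeta^2nd$ as well. Finally,

$$n(P-\Psi)=A(X-Y)^\top+(A-\Psi Y)Y^\top,$$

and $\|A\|,\|Y\|\le\sqrt n$. □

### 6.2 General Task Distributions

In this subsection we assume (A1)–(A3) with $\sigma\le\varepsilon$, together with (1).

**Proposition 2.** *Every table $Q$ satisfies*

$$\sum_{i<j}(\hat Q_{ij}-Q_{ij})^2\le3\Big(\min_{R\in\mathcal R}|Q-R|^2+4B^2\log|\mathcal R|\Big).$$

*Proof.* Let $w_R=\exp(-|Q-R|^2/4B^2)/Z$, where $Z$ normalizes the sum to one. Omitting an entry multiplies each unnormalized weight by a factor in $[1,3]$, so $w^{ij}_R\le3w_R$. By Jensen's inequality, the left side is at most $3\sum_Rw_R|Q-R|^2$. This equals $12B^2(H(w)-\log Z)$, where $H$ is entropy. Now use $H(w)\le\log|\mathcal R|$ and bound $Z$ below by its largest term. □

**Proposition 3.** *Under each of (a)–(c), $\log|\mathcal R|\le Cmh$. Moreover, the table $Q$ of $m$ independent target tasks satisfies $\mathbb E\min_R|Q-R|^2\le C\varepsilon^2m^2$.*

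*Proof.* The size bound follows from $\log m\le Ch$. For the error bound, note that for all real $y$ and $\omega$,

$$|[y]-\omega|\le\varepsilon+(|\omega|-B)_++2|y-\omega|. \tag{4}$$

By (1) and Proposition 1, every observed table entry is within $C\varepsilon^2$ of its latent similarity in mean square.

*Options (a) and (b).* Partition $\mathbb R^d$ into the $K$ Voronoi cells of $\mathcal N$. Let $\bar x$ be the $\mu$-mean of the cell containing $x$. Then $\mathbb E|x-\bar x|^2\le\varepsilon^2d$ and $\mathbb E\bar x\bar x^\top\preceq2I$. Both terms of

$$\omega(x,x')-\omega(\bar x,\bar x')=\omega(x-\bar x,x')+\omega(\bar x,x'-\bar x')$$

thus have second moment at most $2\varepsilon^2$. Call the cells of $m$ tasks their *pattern*. We have shown that each observed table has expected squared distance at most $C\varepsilon^2m^2$ from a vector determined by its pattern.

Let $\Delta$ be the TV distance between the true law of patterns and their empirical law among the stored tables, before relabeling. In (a), $\mathbb E\Delta\le\sqrt{K^m/G}$. In (b), comparison with sampling with replacement gives $\mathbb E\Delta\le m^2/N+m\sqrt{K/N}$. Both bounds are at most $2\varepsilon^2/B^2$.

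Given the source data, couple $Q$ with a uniformly chosen stored table $R$ so that their patterns differ with probability $\Delta$. Equal patterns contribute at most $C\varepsilon^2m^2$ to $\mathbb E|Q-R|^2$, by the triangle inequality. Unequal patterns contribute at most $2B^2m^2\,\mathbb E\Delta$.

*Option (c).* Let $D_{\mathcal N}(\cdot)=\operatorname{dist}(\cdot,\mathcal R_{\mathcal N})^2$, which is at most $2B^2m^2$ on tables. Let $\Omega,\Omega^1,\dots,\Omega^J$ be the latent tables $([\omega(x_i,x_j)])$ behind $Q$ and the collected tables. They are i.i.d. Cauchy–Schwarz and (4) give $\mathbb ED_{\mathcal N^*}(\Omega)\le C\varepsilon^2m^2$.

Exchanging an observed table and its latent version increases an expected squared distance by at most a factor of two plus $C\varepsilon^2m^2$. The minimizer $\hat{\mathcal N}$ therefore satisfies $\frac1J\sum_j\mathbb ED_{\hat{\mathcal N}}(\Omega^j)\le C\varepsilon^2m^2$.

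For i.i.d. $Z_j\in[0,1]$ we have $\mathbb E\exp(\frac J2\mathbb EZ_1-\sum_jZ_j)\le1$. Apply this to $Z_j=D_{\mathcal N}(\Omega^j)/(2B^2m^2)$, sum over $\mathfrak F$, and use Jensen's inequality:

$$\mathbb ED_{\hat{\mathcal N}}(\Omega)\le\frac2J\sum_j\mathbb ED_{\hat{\mathcal N}}(\Omega^j)+\frac{4B^2m^2\log|\mathfrak F|}J\le C\varepsilon^2m^2.$$

Exchanging $\Omega$ for $Q$ finishes the proof. □

**Proposition 4.** *Fix $\theta$, a finite catalogue $\mathcal C$ and $\delta\le\frac12$. If $q\ge C\log(|\mathcal C|/\delta)$, then with probability at least $1-\delta$ the least-squares fit satisfies*

$$|\hat\theta-\theta|^2\le C\operatorname{dist}(\theta,\mathcal C)^2+Cd\log(|\mathcal C|/\delta)/q.$$

*Proof.* Let $\Phi$ be the probe matrix, $z$ the noise vector, and $\rho_v=|\Phi(\theta-v)|$. For fixed $v$, the quantity $d_g\rho_v^2/q$ is within a factor of two of $|\theta-v|^2$, except with probability $2\exp(-q/24)$ [Achlioptas, 2003]. Put $t^2=2\log(4|\mathcal C|/\delta)$. With probability at least $1-\delta$, this estimate and $|\langle z,\Phi(\theta-v)\rangle|\le t\rho_v$ hold for all $v\in\mathcal C$. Comparing squared residuals gives $\rho_{\hat\theta}^2-2t\rho_{\hat\theta}\le\rho_v^2+2t\rho_v$. Thus $\rho_{\hat\theta}\le\rho_v+2t$ for every $v\in\mathcal C$. □

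**Theorem 1.** *Let $\mu$ have complexity $(K,B)$, and assume (A1)–(A3) with $\sigma\le\varepsilon$. Under each of (a)–(c), the agent uses*

$$3n=O\big(\varepsilon^{-2}(d+B^2\log(KB/\varepsilon))\big)$$

*solved target tasks. Its catalogue satisfies, for a fresh target task $\theta$,*

$$\log|\mathcal C|\le m\log(3B/\varepsilon),\qquad\mathbb E\operatorname{dist}(\theta,\mathcal C)^2\le C\varepsilon^2d.$$

*With $q=\lceil C\varepsilon^{-2}m\log(3B/\varepsilon)\rceil$ probes, it achieves $\mathbb E|\hat\theta-\theta|^2\le C\varepsilon^2d$. Under (a) or (b), the total running time is $\exp(O(mh))\,\mathrm{poly}(n)$.*

For fixed $\varepsilon$ and $B$, these bounds are $O(d+\log K)$ tasks, $K^{O(1)}$ policies, $O(\log K)$ probes and $K^{O(\log K)}\mathrm{poly}(d)$ time.

*Proof.* The size and time bounds follow from the construction. Let $\theta=\Psi x$ be the fresh task. For the analysis only, give it an estimate $\alpha$ drawn as in (A3). Let $f$ list the rounded similarities of $\alpha$ to the anchors. The catalogue contains the policy for this $f$, although the agent never observes $\alpha$.

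Fix a basis task $t$. Let $Q$ be the table of the fresh task, task $t$ and the anchors, so that $a_t(f)=\hat Q_{12}$. These $m$ tasks are i.i.d. and independent of $\hat M$ and $\mathcal R$, and $\mathcal R$ is invariant under relabeling. All $\binom m2$ terms in Proposition 2 therefore have the same expectation. Proposition 3 gives

$$\mathbb E(\hat Q_{12}-Q_{12})^2\le C\varepsilon^2+CB^2h/m\le C\varepsilon^2.$$

By (4), $\mathbb E(a_t(f)-\omega(x_t,x))^2\le C\varepsilon^2$ for every $t$. Now write

$$\frac{\sqrt d}nAa(f)-\Psi x=\frac{\sqrt d}nA\Big(a(f)-\frac{X^\top x}{\sqrt d}\Big)+(P-\Psi)x.$$

The first term has expected squared norm at most $C\varepsilon^2d$, because $\|A\|\le\sqrt n$. So does the second, by Proposition 1 and the independence of $x$ and $P$.

Finally, apply Proposition 4 with $\delta=\varepsilon^2/B^2$. Catalogue policies have norm at most $B\sqrt d$, so the failure event contributes at most $C\varepsilon^2d$. □

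### 6.3 Gaussian Repositories

We now assume (G) and use the parameters of Section 5.3. Constants may also depend on $b$ and $\gamma$, and $d$ is sufficiently large. Let $c\in\mathcal S$ be the point nearest to a code $s$, and define the bilinear form

$$W(u,v)=\frac{\langle Lu,Lv\rangle-d\langle u,v\rangle}{\sqrt d}.$$

We have $\|\mathbb Ecc^\top\|\le4d^{-1-\gamma}$ and $\mathbb E\langle Lu,Lv\rangle^2\le3d^2|u|^2|v|^2$. For independent tasks, it follows that

$$\mathbb E\big(\omega(x,x')-W(c,c')\big)^2\le C/d+Cd\,\mathbb E\langle c,c'\rangle^2\le Cd^{-\gamma}. \tag{5}$$

Call $u,v\in\mathcal S$ *linked* if $|\langle u,v\rangle|>d^{-1/4}$. Call a tuple *spread* if no two of its entries are linked. By Markov's inequality, a random $c$ is linked to a fixed $u$ with probability at most $Cd^{-1/2}$.

Let $\mathcal E$ be the event that $L$ has the following two properties.

- With $\Lambda=C\sqrt{\log d}$, we have $|W(u,v)|\le\Lambda|u||v|$ on the span of any $2r$ points of $\mathcal S$.
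- (A1) holds with $\sigma=Cd^{-\gamma/2}$ and with $C$ in place of $\beta$.

Then $\Pr(\mathcal E^c)\le C/d^2$. Indeed, a standard Gaussian $d\times p$ matrix $Z$ satisfies $\|Z^\top Z-dI\|\le C(\sqrt{d(p+t)}+p+t)$ except with probability $2\exp(-t)$ [Vershynin, 2018, Theorem 4.6.1]. A union bound over $K^{2r}$ subspaces gives the first property.

For the second, fix a unit vector $v$. Then $v^\top L(\mathbb Ess^\top)L^\top v$ is a weighted sum of independent $\chi_1^2$ variables, with weights at most $1/k_{\rm eff}$ that sum to one. Bernstein's inequality and a net of size $9^d$ bound the covariance error by $C\sqrt{d/k_{\rm eff}}$, except with probability $2\exp(-d)$. The fourth-moment bound follows from $|Lc|^2\le2\beta^2d$ and from Markov's inequality applied to $\mathbb E|L(s-c)|^4\le3/d^2$.

We also need a **small-ball bound**. Let $u_1,\dots,u_j$ be spread, with $j\le r$. Let $V$ be a subspace containing them, and let $\operatorname{dist}(v,V)\ge\delta$. Given $L|_V$, the vector $(W(v,u_i))_{i\le j}$ is Gaussian with covariance at least $\delta^2H$, where $H_{il}=\langle Lu_i,Lu_l\rangle/d$. The condition $H\succeq I/(2\beta^2)$ is determined by $L|_V$ and holds on $\mathcal E$. When it holds,

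$$\Pr\big((W(v,u_i))_{i\le j}\text{ lies in a given cube of side }2\eta\ \big|\ L|_V\big)\le(C\eta/\delta)^j. \tag{6}$$

The next result shows that the similarities among a constant number of tasks identify those tasks.

**Proposition 5.** *Let $c_1,\dots,c_m$ come from independent codes. With probability at least $1-C\tau$, the following holds. Every spread tuple $(c'_i)\in\mathcal S^m$ with*

$$|W(c'_i,c'_j)-W(c_i,c_j)|\le\tau^5\quad\text{for all }i\ne j \tag{7}$$

*satisfies $\max_i|c'_i-\varsigma c_i|\le\tau$ for a single sign $\varsigma$.*

*Proof.* We first show that $\mathcal E$ and four further properties hold outside an event of probability $C\tau$.

*(P1) The tuple $(c_i)$ is spread, and each $u\in\mathcal S$ is linked to fewer than $r$ of its entries.*

The failure probability is at most $Cd^{-1/2}+K\binom mr(Cd^{-1/2})^r$.

*(P2) We have $|W(c_i,c_j)|\ge\tau$ for all $i\ne j$.*

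Condition on a spread tuple and apply (6) to each pair.

*(P3) For every $i$, sign $\varsigma$ and $u\in\mathcal S$ with $|u-\varsigma c_i|>\tau$, fewer than $2r$ indices $j\ne i$ satisfy $|W(u-\varsigma c_i,c_j)|\le\tau^2$.*

Condition on a tuple satisfying (P1). Among $2r$ offending indices, some $r$ have $c_j$ not linked to $u$. The projection of $u-\varsigma c_i$ onto the span of these $c_j$ has norm at most $Cd^{-1/4}\le\tau/2$. By (6) and a union bound, the failure probability is at most $2mK\binom mr(C\tau)^r\le C\tau$.

*(P4) There are no pairs $(u_i,u'_i)\in\mathcal S^2$, $i\le r$, such that:*

- *vectors with different indices are not linked;*
- *$\operatorname{dist}(u'_i,\mathbb Ru_i)\ge\tau^4$ for all $i$;*
- *$|W(u'_i,u'_j)-W(u_i,u_j)|\le\tau^5$ for all $i\ne j$.*

Fix pairs satisfying the first two conditions. The Gram matrix of the $2r$ vectors has $2\times2$ diagonal blocks with least eigenvalue at least $\tau^8/(2\beta^4)$. Its other entries are at most $d^{-1/4}=o(\tau^8)$ in absolute value. Each vector is therefore at distance at least $\tau^4/C$ from the span of the others.

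Reveal $Lu_1,\dots,Lu_r$, and then $Lu'_1,\dots,Lu'_r$ in order. By (6), the constraints between $i$ and all $j<i$ contribute a conditional probability of at most $(C\tau)^{i-1}$. A union bound over the pairs gives

$$K^{2r}(C\tau)^{r(r-1)/2}\le C\big(d^{2b}d^{-5b/2}\big)^r\le C\tau.$$

Now assume these properties, and let a spread tuple $(c'_i)$ satisfy (7). Call $i$ *bad* if $\operatorname{dist}(c'_i,\mathbb Rc_i)\ge\tau^4$, and *good* otherwise. Join distinct bad indices $i,j$ when $c'_i$ is linked to $c_j$ or $c'_j$ is linked to $c_i$. By (P1), this graph has average degree at most $2r-2$. If it had at least $2r^2$ vertices, Turán's theorem would give an independent set of size $r$, contradicting (P4). So at least $2r+1$ indices are good.

For good $j$, write $c'_j=a_jc_j+y_j$ with $|a_j|\le\beta^2$ and $|y_j|<\tau^4$. For distinct good $j,l$, the event $\mathcal E$ and (7) give $|(a_ja_l-1)W(c_j,c_l)|\le C\Lambda\tau^4$. By (P2), $|a_ja_l-1|\le C\Lambda\tau^3$. Hence the $a_j$ share a sign $\varsigma$. The identity $a_j^2=(a_ja_l)(a_ja_p)/(a_la_p)$, applied to three good indices, then gives

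$$|c'_j-\varsigma c_j|\le C\Lambda\tau^3\quad\text{for all good }j.$$

For any $i$ and any good $j\ne i$,

$$|W(c'_i-\varsigma c_i,c_j)|\le|W(c'_i,\varsigma c_j-c'_j)|+\tau^5\le C\Lambda^2\tau^3\le\tau^2.$$

There are at least $2r$ such $j$, so (P3) forces $|c'_i-\varsigma c_i|\le\tau$. □

**Theorem 2.** *Under (G), the algorithm of Section 5.3 uses $\mathrm{poly}(d)$ domains with $O(d^{1+\gamma})$ tasks each and runs in time $\mathrm{poly}(d)$. For all sufficiently large $d$,*

$$\mathbb E\min_{\xi=\pm1}\|T-\xi\Psi_2\Psi_1^+\|_F^2\le d^{1-\gamma/100}.$$

*With $dK$ further source domains, it gives in polynomial time a target catalogue with $|\mathcal C|\le2dK+1$ and $\mathbb E\operatorname{dist}(\theta,\mathcal C)^2\le d^{1-\gamma/100}$.*

The sign ambiguity is unavoidable when the codes are symmetrically distributed. By Proposition 4, $O(\log d)$ probes per task then give any fixed relative accuracy with high probability.

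*Proof.* Probabilities and expectations are restricted to $\mathcal E$ unless stated otherwise.

*Retrieval.* Define the *ideal key* of a tuple by using $W(c_i,c_j)$ in place of its observed similarities. By Proposition 1 and (5), these values differ by at most $Cd^{-\gamma}=C\tau^{40}$ in mean square. The random shift separates two numbers with probability at most their distance divided by $\tau^5$. A key therefore differs from its ideal key with probability at most $C\tau$.

Call a stored table *sound* if its key is ideal, its $2m$ points of $\mathcal S$ are spread, and every entry is within $\tau$ of the corresponding value of $W$. The expected fraction of unsound tables is at most $C\tau$.

Fix $t,t'$, and condition on $L$, $U$ and the source data. Let $p$ be the law of the query key, and let $\hat p$ be the empirical law of the stored keys. If the query key had law $\hat p$, the retrieved table would be uniform over the repository. The chance of retrieving no table or an unsound one is thus at most $\mathrm{TV}(p,\hat p)$ plus the unsound fraction.

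Given $L$ and $U$, the ideal keys of the query and of the stored tables are i.i.d. and take at most $K^{2m}$ values. Hence $\mathbb E\,\mathrm{TV}(p,\hat p)\le d^{-1/2}+C\tau\le C\tau$.

*Similarities across domains.* Let $c_1,\dots,c_{2m}$ belong to the query. Outside an event of probability $C\tau$, its key is ideal, the retrieved table is sound, and Proposition 5 applies to both blocks. Equal ideal keys imply (7). There are then signs $\varsigma,\varsigma'$ with

$$|R_{i,m+j}-\varsigma\varsigma'W(c_i,c_{m+j})|\le C\Lambda\tau\qquad(i,j\le m).$$

Let $\xi=\operatorname{sign}W(c_2,c_{m+2})$. It involves only anchors, so it is the same for all $t,t'$. By (6), $|W(c_2,c_{m+2})|\ge\sqrt\tau$ except with probability $C\sqrt\tau$. Outside these events, $\operatorname{sign}R_{2,m+2}=\varsigma\varsigma'\xi$, and so $|\hat\Omega_{tt'}-\xi W(c_1,c_{m+1})|\le C\Lambda\tau$.

On $\mathcal E$, both $|\hat\Omega_{tt'}|$ and $|W(c_1,c_{m+1})|$ are at most $\log d$. Together with (5), this gives

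$$\frac1{n^2}\,\mathbb E\Big\|\hat\Omega-\xi\frac{X_1^\top X_2}{\sqrt d}\Big\|_F^2\le\rho:=C\sqrt\tau\log^2d.$$

*The mapping.* Since $\|A_g\|\le\sqrt n$ and $\|\hat M_1\|\le\beta^2$, equation (3) gives $\mathbb E\|T-\xi P_2P_1^\top\hat M_1\|_F^2\le C\rho d$. Next,

$$P_2P_1^\top\hat M_1-\Psi_2\Psi_1^+=P_2(P_1-\Psi_1)^\top\hat M_1+(P_2-\Psi_2)\Psi_1^\top\hat M_1+\Psi_2\Psi_1^\top(\hat M_1-M_1).$$

The two domains are independent given $L$, so

$$\mathbb E\|P_2(P_1-\Psi_1)^\top\|_F^2\le\tfrac1n\mathbb E\|X_2^\top(P_1-\Psi_1)^\top\|_F^2\le2\,\mathbb E\|P_1-\Psi_1\|_F^2.$$

By Proposition 1, each of the three terms has expected squared norm at most $Cd^{1-\gamma}$. We always have $\|T\|_F\le\beta^2\sqrt d\log d$, so $\mathcal E^c$ contributes $o(1)$. The first claim follows because $\sqrt\tau=d^{-\gamma/80}$.

*The catalogue.* For each of the $dK$ further domains $g$, compute its mapping $T_g$ to the target, and hold out one solved task $\alpha_g$. Let $\mathcal C=\{0\}\cup\{\pm T_g\alpha_g\}_g$.

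Given $L$ and the training data, couple the fresh code $s$ with a uniform index $g$ so that $s$ and $s_g$ have the same nearest point $c$ as often as possible. They fail to do so with overall probability at most $d^{-1/2}$. When they agree,

$$\operatorname{dist}(\theta,\mathcal C)\le|(T_g-\xi_g\Psi\Psi_g^+)\alpha_g|+\beta|e_g|+|L(s_g-c)|+|L(s-c)|.$$

The expected square of the right side is at most $C\rho d$, since $\alpha_g$ is independent of $(T_g,\xi_g)$ given $L$. When they disagree, or when $\mathcal E$ fails, use the policy $0$. By Cauchy–Schwarz, this contributes at most $Cd^{3/4}$. □

## 7 Lower Bounds

Here $n$ is the total number of solved tasks in a domain. The following bounds hold even with $e=0$, unlimited computation, and $q\le d$ noiseless adaptive probes.

**Theorem 3.**

1. *Let $\mu$ satisfy (A1), and let the target map be a uniformly random orthogonal matrix. Every agent, even one that knows $\mu$, has*
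$$\mathbb E|\hat\theta-\theta|^2\ge(1-\sigma)(d-n-q).$$
2. *Let $\theta=Ls$, with $L$ standard Gaussian and independent i.i.d. codes satisfying $\mathbb E|s|^2=1$. Every agent without source domains has*
$$\mathbb E|\hat\theta-\theta|^2\ge(1-n/k_{\rm eff})(d-q).$$
3. *In the same Gaussian model, let the supports be uniform $\ell$-subsets of the $k$ skills. Let $\Psi_1=I$, and let $\Psi_2$ be uniformly orthogonal. Every estimator $T$ that uses only these two domains has*
$$\mathbb E\min_{\xi=\pm1}\|T-\xi\Psi_2\|_F^2\ge(1-2n^2\ell^2/k)(d-1).$$

*Proof.* Suppose that, given the agent's information, $\theta$ is a known vector plus a spherically symmetric vector $w$ in a known $p$-dimensional subspace. We may reveal $|w|$ and assume that the probes are orthonormal vectors in that subspace. Each probe leaves a uniform vector on a sphere of one lower dimension. After $q\le p$ probes, the remainder has conditional mean zero and expected squared norm $(1-q/p)\mathbb E|w|^2$. No estimate has smaller expected squared error.

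For part 1, assume $n+q<d$. Choose an $n$-dimensional subspace $V$ containing $x_1,\dots,x_n$, as a function of these vectors. Reveal $\Psi|_V$ and all latent vectors, including $x$. Then $w=\Psi x_{V^\perp}$ is spherically symmetric in dimension $d-n$, and $\mathbb E|w|^2\ge(1-\sigma)(d-n)$.

For part 2, reveal all codes. Let $s_\perp$ be the component of the fresh code orthogonal to the $n$ earlier codes. Then $w=Ls_\perp$ is conditionally $N(0,|s_\perp|^2I)$, and $\mathbb E|s_\perp|^2\ge1-n/k_{\rm eff}$.

For part 3, the $2n$ supports are disjoint except with probability $2n^2\ell^2/k$. Given such codes, the latent vectors are independent spherical Gaussians, so the data are independent of $\Psi_2$. For fixed $T$, we have $\mathbb E|\langle T,\Psi_2\rangle|\le\|T\|_F/\sqrt d$. The conditional risk is therefore at least $\|T\|_F^2+d-2\|T\|_F/\sqrt d\ge d-1$. □

Part 1 shows that the number of tasks in Theorem 1 has the optimal order when $\log K\le d$ and $\varepsilon,B$ are fixed.

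The instances in part 2 fall within Theorem 1 with probability $0.99$, provided that the codes are sparse and bounded and $k_{\rm eff}\ge Cd/\varepsilon^2$. The covariance bound is the one in Section 6.3. The fourth-moment bound and $B=C/\varepsilon$ follow from Markov's inequality, because $W(s,s')$ has a bounded fourth moment. Other domains thus reduce the number of tasks needed from $\Omega(k_{\rm eff})$ to $O(d)$, and $k_{\rm eff}$ may be exponential in $d$.

Finally, we give evidence that quasi-polynomial time is needed at constant noise. Under a null law $\mathbb E_0$, let $L\in\mathbb R^{d\times K}$ and $Y\in\mathbb R^{d\times n}$ be independent standard Gaussian matrices. Under an alternative $\mathbb E_1$, let

$$Y=\sqrt{1-\sigma^2}\,OLS+\sigma Z.$$

Here $O$ is uniformly orthogonal, $S$ selects $n$ distinct random columns, and $Z$ is standard Gaussian. A catalogue learner given $L$ yields a test between these laws, since an independent Gaussian vector is far from any catalogue of size $\exp(o(d))$.

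We use the low-degree framework [Kunisky *et al.*, 2022]. Related bounds are known for planted random subgraphs [Bogdanov *et al.*, 2024] and shuffled regression [Li, 2025].

**Proposition 6.** *If $\lambda=n\exp(\sqrt D)/K<1$, then every polynomial $F(L,Y)$ of degree at most $D$ satisfies $(\mathbb E_1F)^2\le\mathbb E_0F^2/(1-\lambda)$.*

*Proof.* Given $(O,S)$, the pair $(Y,L)$ is Gaussian with standard marginals and cross-covariance $H=\sqrt{1-\sigma^2}\,S^\top\otimes O$. By Wick's formula, orthonormal Hermite polynomials of $Y$ and of $L$ are uncorrelated when their degrees differ. In degree $j$, their correlations form the symmetric power $\mathrm{Sym}^jH$ [Janson, 1997]. With independent copies $O',S'$, it follows that

$$\sup_F\frac{(\mathbb E_1F)^2}{\mathbb E_0F^2}=\sum_{j\le D/2}(1-\sigma^2)^j\,\mathbb E\operatorname{tr}\mathrm{Sym}^j(S^\top S'\otimes OO'^\top).$$

The partial permutation matrix $S^\top S'$ is the direct sum of a permutation on some $v$ indices and a nilpotent part. The nilpotent part does not affect the traces. The two selections map these $v$ indices to the same set of columns, so a given value of $v$ has probability at most $\binom nv/\binom Kv\le(n/K)^v$.

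Averaging over $OO'^\top$ projects onto the orthogonally invariant polynomials of $v$ vectors. The permutation acts orthogonally, so each averaged trace is at most the dimension of the invariants of that degree. These invariants are generated by at most $v^2$ inner products [Weyl, 1939]. Their total dimension in degrees up to $D/2$ is thus at most

$$\binom{v^2+\lfloor D/4\rfloor}{v^2}\le\exp(v\sqrt D),$$

where we used $\binom{a+b}a=\sum_i\binom ai\binom bi\le\exp(2\sqrt{ab})$. Summing $\lambda^v$ over $v\ge0$ completes the proof. □

For $K\ge n^3$, polynomial tests therefore need degree $\Omega(\log^2K)$. This matches the logarithm of the running time in Theorem 1. It is a bound on polynomial tests and is not a proof of computational hardness, and such predictions can fail [Jia & Vijayaraghavan, 2026]. In particular, it does not constrain algorithms that exploit inverse-polynomial precision, as the one in Theorem 2 does.

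## 8 Conclusion

In the linear cross-domain model, an autonomous agent must solve $\Theta(d)$ tasks to enter a new domain, even when the shared repository is exponentially larger. After that, it learns tasks from $O(\log K)$ measurements, the same order as least squares with the mapping and the repository known. No single domain has to be large. For Gaussian repositories, the mapping itself can be recovered in polynomial time, using other domains to connect two that share no observed skill.

The results have limits. They assume a common latent distribution and injective, well-conditioned linear maps. The exponents are large, and we make no claim of practical efficiency. Our small-domain algorithms use either many domains or an exponential search. Whether near-linearly many small domains suffice for an efficient learner remains open.

## References

[Achlioptas, 2003] D. Achlioptas. Database-friendly random projections. *Journal of Computer and System Sciences*, 66(4), 2003.

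[Arora *et al.*, 2002] S. Arora, A. Frieze, & H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 92, 2002.

[Babai *et al.*, 1980] L. Babai, P. Erdős, & S. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 9(3), 1980.

[Balcan *et al.*, 2015] M.-F. Balcan, A. Blum, & S. Vempala. Efficient representations for lifelong learning and autoencoding. In *COLT*, 2015.

[Bogdanov *et al.*, 2024] A. Bogdanov, C. Jones, A. Rosen, & I. Zadik. Low-degree security of the planted random subgraph problem. In *TCC*, 2024.

[Bou Ammar *et al.*, 2015a] H. Bou Ammar, E. Eaton, J. M. Luna, & P. Ruvolo. Autonomous cross-domain knowledge transfer in lifelong policy gradient reinforcement learning. In *IJCAI*, 2015.

[Bou Ammar *et al.*, 2015b] H. Bou Ammar, E. Eaton, P. Ruvolo, & M. Taylor. Unsupervised cross-domain transfer in policy gradient reinforcement learning via manifold alignment. In *AAAI*, 2015.

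[Bousquet & Elisseeff, 2002] O. Bousquet & A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

[Catoni, 2004] O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

[Even *et al.*, 2024] M. Even, L. Ganassali, J. Maier, & L. Massoulié. Aligning embeddings and geometric random graphs. In *NeurIPS*, 2024.

[Gromov, 1999] M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.

[Janson, 1997] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[Jia & Vijayaraghavan, 2026] H. Jia & A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

[Kunisky *et al.*, 2022] D. Kunisky, A. Wein, & A. Bandeira. Notes on computational hardness of hypothesis testing. In *Mathematical Analysis, its Applications and Computation*. Springer, 2022.

[Li, 2025] Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. arXiv:2504.03097, 2025.

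[Mahajan *et al.*, 2026] M. Mahajan, A. Pacchiano, & X. Zhang. Learning to undo: transfer reinforcement learning under state space transformations. arXiv:2611.23081, 2026.

[Maurer *et al.*, 2013] A. Maurer, M. Pontil, & B. Romera-Paredes. Sparse coding for multitask and transfer learning. In *ICML*, 2013.

[Moschella *et al.*, 2023] L. Moschella, V. Maiorca, M. Fumero, A. Norelli, F. Locatello, & E. Rodolà. Relative representations enable zero-shot latent space communication. In *ICLR*, 2023.

[Mossel & Ross, 2019] E. Mossel & N. Ross. Shotgun assembly of labeled graphs. *IEEE Transactions on Network Science and Engineering*, 6(2), 2019.

[Niu *et al.*, 2026] X. Niu, T. Schramm, & J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.

[Sturma *et al.*, 2023] N. Sturma, C. Squires, M. Drton, & C. Uhler. Unpaired multi-domain causal representation learning. In *NeurIPS*, 2023.

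[Syrota *et al.*, 2026] S. Syrota, A. Lopez I Serrano, J. Franck, & S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.

[Taylor & Stone, 2009] M. Taylor & P. Stone. Transfer learning for reinforcement learning domains: a survey. *JMLR*, 10, 2009.

[Timilsina *et al.*, 2024] S. Timilsina, S. Shrestha, & X. Fu. Identifiable shared component analysis of unpaired multimodal mixtures. In *NeurIPS*, 2024.

[Tripuraneni *et al.*, 2021] N. Tripuraneni, C. Jin, & M. Jordan. Provable meta-learning of linear representations. In *ICML*, 2021.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wang & Hu, 2026] R. Wang & J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029, 2026.

[Wang & Mahadevan, 2009] C. Wang & S. Mahadevan. Manifold alignment without correspondence. In *IJCAI*, 2009.

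[Weyl, 1939] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.
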